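# Transfer from non-informative sources in high-dimensional survival data: minimax rates when the error density jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based transfer method of Qiao, Jiang and Lin (2025) assumes that all cohorts share one unknown transformation. Yet it compares subjects only within a cohort, and it discards sources whose coefficients differ from the target's. We determine how much can be gained by doing otherwise when covariates are standard Gaussian, censoring is independent, and the error density is regular except for a jump at its left endpoint. Let the target have $n_0$ subjects and an $s$-sparse unit coefficient vector in $\mathbb R^p$, and let $d=s\log(ep/s)\le n_0$. Without an informative source, every estimator based on within-cohort ranks has worst-case error at least of order $d/n_0+\sqrt d\,n_0^{-5/6}$. If unrelated sources supply survival outcomes alone and raise the total sample size to $N\le n_0^{2-\kappa}$, for a fixed $\kappa>0$, the minimax rate is $d/n_0+\sqrt d\,n_0^{-2/3}N^{-1/6}$. With one unrelated source that has sparse coefficients and recorded covariates, it is $d/n_0+\sqrt{d/n_0}\,N^{-1/3}$. Both rates follow from matching bounds that also cover a bounded number of sparse informative sources. The optimal estimator uses the outcomes only through ranks and censoring indicators, but requires an exhaustive search.

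**Keywords:** Boundary estimation; Minimax lower bound; Non-regular errors; Transfer learning; Transformation model.

## 1 Introduction

Studies of a disease subtype often have few patients, while records on other subtypes are plentiful. Qiao, Jiang and Lin (2025) faced this situation for sepsis caused by methicillin-susceptible *Staphylococcus aureus*. They modelled each cohort by $g(T)=\beta^\top X+\varepsilon$, with a common unknown $g$ and cohort-specific coefficients. Their method selects the sources with coefficients near those of the target, pools within-cohort concordance criteria, and corrects the result on the target. Their error bound is never below the order $\sqrt{s\log p/n}$, where $n$ counts the target and the informative sources. In closing, they ask whether non-informative sources can be used without negative transfer.

Most theory for transfer in regression rests on similarity of coefficients. This includes linear and generalized linear models (Li, Cai and Li, 2022; Tian and Feng, 2023), single-index models (Tian, 2026) and ordinal responses (Fu and Yang, 2026). Li, Shen and Ning (2023) also transfer the baseline hazard of a Cox model. For a single transformation model, Bickel and Ritov (1997) studied the information in the ranks in the regular case, and Tan (2016) obtained the rate $\sqrt{s\log p/n}$ in high dimensions.

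A separate literature treats error densities with a jump, such as the exponential. In survival terms, each subject then has a minimum lifetime that depends on the covariates. When $g$ is known, a fixed number of coefficients can be estimated at rate $1/n$ (Smith, 1994; Chernozhukov and Hong, 2004). Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) estimate a boundary curve by local polynomial envelopes, a device we borrow. The exponent $5/6$ is known for integrals of a twice differentiable boundary (Korostelev and Tsybakov, 1993; see also Reiß and Selk, 2017). Neumeyer, Selk and Tillier (2020) combine boundary regression with a parametric transformation. To our knowledge, the value of unrelated cohorts for estimating a target's coefficients has not been determined in this setting.

In this study we determine it for standard Gaussian covariates, independent censoring and errors with a jump at the left endpoint. There are three results. First, we prove a lower bound in which informative sources, unrelated sparse sources and outcome-only sources enter through different sample sizes. Second, we attain this bound up to a constant, provided the number of sparse cohorts is bounded and the total sample size is polynomially smaller than the square of theirs. Third, we show that estimators based on within-cohort ranks, which include all those of Qiao et al., obey a lower bound that non-informative sources do not reduce. Discarding such sources can therefore cost a power of the sample size, even when they have no covariates.

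Section 2 gives the model, the estimator and the theorems. Section 3 compares the rates in four scenarios, and Section 4 discusses limitations. The proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Transformation Model

There are independent cohorts $k=0,\dots,K$, and cohort $0$ is the target. Cohort $k$ has $n_k$ i.i.d. subjects satisfying
$$g(T)=\beta^{(k)\top}X+\varepsilon,\qquad \|\beta^{(k)}\|_2=1,\tag{1}$$
where $g:(0,\infty)\to\mathbb R$ is an unknown increasing bijection. The outcome is $Y=\min(T,C)$ together with $\Delta=I(T\le C)$.

Fix sets $\{0\}\subset\mathcal A\subset\mathcal S\subset\{0,\dots,K\}$ and $h\ge0$. The coefficient space $\Theta$ and the observations are as follows.

- For $k\in\mathcal S$, the vector $\beta^{(k)}$ is $s$-sparse and $(Y,\Delta,X)$ is observed.
- For $k\in\mathcal A$, in addition $\|\beta^{(k)}-\beta^{(0)}\|_2\le h$. These are the target and the informative sources.
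- For $k\notin\mathcal S$, the vector $\beta^{(k)}$ is any unit vector and only $(Y,\Delta)$ is observed.

We impose the following conditions for a constant $L\ge1$.

**(C1)** $X\sim\mathcal N(0,I_p)$ is independent of $\varepsilon$. Also $p\ge3$, $2\le s\le p$ and $|\mathcal S|\le L$.

**(C2)** The errors have a common density $f$ that vanishes on $(-\infty,0)$, is continuously differentiable on $[0,\infty)$, and satisfies
$$f(0)\ge 1/L,\qquad f(x)+|f'(x)|\le L(1+x)^{-4},\qquad \int_0^\infty f'^2/f\le L .$$

**(C3)** In each cohort, $C$ is independent of $(X,\varepsilon)$ and $P\{g(C)\ge1\}\ge1/L$. The censoring laws may differ, and $C=\infty$ is allowed.

Exponential, half-normal and half-logistic errors satisfy (C2). The sources outside $\mathcal S$ may be arbitrarily many and arbitrarily small.

Put
$$n=\sum_{k\in\mathcal A}n_k,\qquad M=\sum_{k\in\mathcal S}n_k,\qquad N=\sum_{k=0}^Kn_k,\qquad d=s\log(ep/s).$$

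### 2.2 Transfer Learning Method

Since $\varepsilon\ge0$, the points $(T,\beta^{(k)\top}X)$ lie below the graph of $g$ in every cohort. We estimate this common boundary and then fit each coefficient vector against it. The function $g$ may be rough, but it is a smooth function of the marginal cumulative hazard, which can be estimated from outcomes alone.

Fix $\kappa\in(0,1]$ and let $q=\lceil3/\kappa\rceil$. The positive constants $c_1,t_0,B$ below depend only on $L$ and $\kappa$, and are chosen in the proofs. The number $x\ge d$ controls the confidence level.

**Step 1. Build a clock.** Take $m_1$ subjects in a fixed order and let $\nu=\lfloor m_1/(14L)\rfloor$. At each time, watch the first $\nu$ subjects still at risk, or all of them if fewer remain. Let $\hat\Lambda(t)$ be the number of watched events up to time $t$, divided by $\nu$. This is the classical device of life testing with replacement.

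**Step 2. Compute a pilot.** Arrange $m$ subjects from one cohort in disjoint pairs $(i,j)$. Let $\bar v$ be the average of $(X_i-X_j)\Delta_jI(Y_i>Y_j)$. Return an $s$-sparse unit vector $b$ maximizing $b^\top\bar v$.

**Step 3. Fit the boundary.** The inputs are the clock, a unit vector $b$, a tolerance $\sigma$ and $m$ fresh subjects from one cohort. Keep a Poisson$(m/2)$ number of them, truncated at $m$. Let $w=1/\lceil m\sigma\rceil$ and cut the clock axis into cells of length $c_1w$. On each cell, find a polynomial $\hat P$ of degree at most $q$ with the smallest integral over the cell, subject to
$$\hat P\{\hat\Lambda(Y_i)\}\ge b^\top X_i\quad\text{for every kept, uncensored $i$ with $\hat\Lambda(Y_i)$ in the cell.}$$
Take $\hat P=0$ if there is no minimizer. Return $\hat g=\hat P\circ\hat\Lambda$.

**Step 4. Refit the coefficients.** The inputs are $\hat g$, $\sigma$, $x$, a vector $b_0$ and $m$ fresh subjects from one cohort. Let $\rho=\sqrt{\sigma x/m}$. For each support of size $s$, take a maximal $\rho$-separated set of unit vectors with that support. Among all these vectors within distance $2t_0$ of $b_0$, minimize the sample average of
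$$\ell_b=\Delta\,\Phi\Big(\frac{b^\top X-\hat g(Y)}{\sigma}\Big),\tag{2}$$
where $\Phi$ is the standard normal distribution function.

Steps 3 and 4 improve each other, so we alternate them on growing subsamples. Define
$$u(m,x)=x/m+(mm_1)^{-1/3}+m^{-(q+1)/(q+2)} .$$
The routine **Refine**, applied to $m$ subjects at level $x$, returns the pilot if $12Bu(m,x)>t_0$. Otherwise it forms three parts of size $m'=\lfloor m/3\rfloor$ and sets $\sigma=Bu(m',x+2)$. It obtains $b$ by applying Refine to the first part at level $x+2$, runs Step 3 on the second, and runs Step 4 on the third with $b_0=b$ at level $x+2$.

> **Algorithm 1.** Estimation of $\beta^{(k)}$ for $k\in\mathcal S$
>
> 1. Split each cohort $l\in\mathcal S$ into five parts of size $\lfloor n_l/5\rfloor$. Let $k^*$ be the largest cohort in $\mathcal S$. Set $m_*=\lfloor n_{k^*}/5\rfloor$ and $x=2d+2$.
> 2. Build the clock from part 1 of cohort $k^*$ and all subjects outside $\mathcal S$.
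> 3. Obtain $b$ by applying Refine to part 2 of cohort $k^*$.
> 4. Set $\sigma=Bu(m_*,x)+Bx/\lfloor n_k/5\rfloor$. Obtain $\hat g$ by Step 3 on part 3 of cohort $k^*$.
> 5. Compute a pilot $b_0$ on part 4 of cohort $k$. Obtain $\hat\beta^{(k)}$ by Step 4 on part 5 of cohort $k$.
>
> If $n_k<5$ or $\sigma>t_0$, return any unit vector instead.

The algorithm does not use $f$, the censoring laws, $\mathcal A$ or $h$.

### 2.3 Theoretical Properties

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if this holds in both directions. Constants depend only on $L$ and, in upper bounds, on $\kappa$. Define
$$\psi(m)=\frac dm+\sqrt{\frac dm}\,(MN)^{-1/6},\qquad R=\min\big[1,\ \psi(n)+\min\{h,\psi(n_0)\}\big].\tag{3}$$
Let $\mathcal G$ consist of the functions $G\circ\log$ with $1/2\le G'\le3/2$ and $|G''|\le1$.

**Theorem 1 (Minimax lower bound).** *Assume (C1), fix any $f$ satisfying (C2), and suppose there is no censoring. There is $c=c(L)>0$ such that every estimator $\hat\beta$, even one that knows $f$, $\mathcal A$ and $h$, satisfies*
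$$\sup_{\Theta,\ g\in\mathcal G}P\big(\|\hat\beta-\beta^{(0)}\|_2\ge cR\big)\ge\frac14 .$$
*If $p\ge N^2/c$ and covariates are also observed outside $\mathcal S$, the same holds with $1/8$ in place of $1/4$.*

Independent censoring is a randomization of the data, so the bound persists under any fixed censoring laws.

**Theorem 2 (Matching upper bound).** *Assume (C1)–(C3) and $N\le M^{2-\kappa}$. For every element of $\Theta$, every increasing bijection $g$ and each $k\in\mathcal S$, Algorithm 1 satisfies*
$$\|\hat\beta^{(k)}-\beta^{(k)}\|_2\lesssim\psi(n_k)$$
*with probability at least $1-p^{-2}$. Let $\hat\beta=\hat\beta^{(0)}$ if $h>\psi(n_0)$, and otherwise let $\hat\beta$ be the estimate for the largest cohort in $\mathcal A$. Then $\|\hat\beta-\beta^{(0)}\|_2\lesssim R$ with the same probability.*

Thus $R$ is the minimax rate when $N\le M^{2-\kappa}$. It is the same over all increasing transformations as over the twice differentiable class $\mathcal G$. For larger $N$, one can discard outcome-only subjects, and the two bounds then differ by a factor of at most order $M^{\kappa/6}$.

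Only the final choice in Theorem 2 uses $\mathcal A$ and $h$. The bound for $\hat\beta^{(0)}$ holds however far the source coefficients are from the target. Under (C1)–(C3), this answers the closing question of Qiao et al. The next theorem shows that the gain requires comparisons across cohorts.

**Theorem 3 (Limit of within-cohort ranks).** *Assume (C1) and (C2), with no censoring, and fix any $g$. Suppose that $\hat\beta$ depends on the survival times only through their ranks within each cohort. It may use the covariates of all cohorts. Then*
$$\sup_\Theta P\big(\|\hat\beta-\beta^{(0)}\|_2\ge cR_*\big)\ge\frac14,$$
*where $R_*$ is defined as in (3), with $\psi$ replaced by $\psi_*(m)=d/m+\sqrt d\,m^{-5/6}$.*

Neither $M$ nor $N$ appears in $R_*$. The theorem applies to Oracle-Trans, Auto-Trans and the joint criterion in Section 5 of Qiao et al., under any fixed or rank-based tuning.

**Remark.** Some irregularity of $f$ is necessary for these gains. If $f$ is absolutely continuous on $\mathbb R$ with Fisher information at most $L$, the proof of Theorem 1 gives the lower bound with $\psi(m)=\sqrt{d/m}$, even for known $g$.

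## 3 Comparison of rates

This section evaluates the theorems; we report no simulation or data analysis. Assume (C1)–(C3). Let $d$ be at most a power of $\log n_0$, and let the sources contain $n_0^a$ subjects in total, for a fixed $a\in(1,2)$. Consider four scenarios.

- **S1:** The sources are not used.
- **S2:** The sources have arbitrary coefficients. Either their covariates are unobserved, or $p\ge N^2/c$.
- **S3:** There is one source, with covariates and an arbitrary $s$-sparse coefficient vector.
- **S4:** There is one source, with covariates and $h=0$.

The table lists the exponent $\gamma$ in the error $n_0^{-\gamma}$, ignoring logarithms. The second column is the order of the bound that Qiao et al. state under their own conditions.

| Scenario | Bound of Qiao et al. | Upper limit for within-cohort ranks | Minimax exponent | Minimax at $a=3/2$ |
|---|---|---|---|---|
| S1 | $1/2$ | $5/6$ | $5/6$ | $5/6$ |
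| S2 | $1/2$ | $5/6$ | $2/3+a/6$ | $11/12$ |
| S3 | $1/2$ | $5/6$ | $\min(1,\,1/2+a/3)$ | $1$ |
| S4 | $(1+a)/4$ | $5a/6$ | $5a/6$ | $5/4$ |

In S2 and S3 the distribution of the source data does not involve $\beta^{(0)}$, yet those data improve its rate by a power of $n_0$.

The exponents have a simple heuristic explanation. Over a window of length $w$, the clock drifts by $\sqrt{w/N}$. Among the roughly $Mw$ subjects with usable covariates in that window, the closest lies $1/(Mw)$ from the boundary. These errors balance at $\sigma=(MN)^{-1/3}$. A jump blurred at scale $\sigma$ carries Fisher information $1/\sigma$ per subject, which gives the term $\sqrt{d\sigma/m}$ in (3).

## 4 Conclusion

With Gaussian covariates and errors that jump at their left endpoint, a shared transformation changes the attainable rate for the target coefficients. Under (C1)–(C3) and $N\le M^{2-\kappa}$, formula (3) gives the value of each type of source up to a constant. Methods based on within-cohort ranks cannot obtain the gain from non-informative sources.

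Our upper bound uses the Gaussian design, a known sparsity level and an exhaustive search. It establishes what is statistically possible, and a practical algorithm remains to be found. We have not treated informative sources with dense coefficients, or densities with downward jumps. We also make no claim that the sepsis data satisfy (C2).

## Supplementary Materials

Write $\varphi_r$ for the $\mathcal N(0,r^2)$ density, $\varphi=\varphi_1$, $f_r=f*\varphi_r$ and $Z=g(T)$. In every cohort, $Z$ has density $\lambda=f*\varphi$. By (C2),
$$f\ge1/(2L)\quad\text{on }[0,\ell_0],\qquad \ell_0=1/(2L^2).\tag{4}$$

### A. Lower bounds

Let $J$ denote Fisher information for location, $\mathcal H$ differential entropy and $\mathsf I$ mutual information. We use two classical facts.

- *Gaussian logarithmic Sobolev inequality* (Gross, 1975). For a standard normal vector $V$ and a smooth positive function $F$, we have $E[F\log F]-EF\log EF\le\frac12E[\|\nabla F\|^2/F]$, with $F$ evaluated at $V$.
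- *De Bruijn's identity* (Stam, 1959). If $f$ has finite variance, then $\frac{d}{dr}\mathcal H(f_r)=rJ(f_r)$.

#### A.1 The information carried by one subject

We have $f_r'=f(0)\varphi_r+(f'I_{(0,\infty)})*\varphi_r$. Hence
$$f_r'/f_r=\alpha_r+v_r,\qquad \alpha_r=f(0)\varphi_r/f_r\ge0,\qquad \int v_r^2f_r\le L,\tag{5}$$
where the last bound follows from Cauchy–Schwarz inside the convolution.

For $0\le y\le r$, we have $\varphi_r(x-y)\ge\varphi_r(x)e^{-|x|/r-1/2}$. When $r\le2$, integrating over $y\in[0,\ell_0r/2]$ and using (4) gives $f_r(x)\gtrsim r\varphi_r(x)e^{-|x|/r}$. Thus $\int\alpha_r^2f_r\lesssim1/r$, and
$$J(f_r)\lesssim1/r\qquad(0<r\le2).\tag{6}$$

The key lemma shows that a random transformation caps this information, however small the smoothing.

**Lemma 1.** *Let $M\le N\le M^2$ and $0<\tau\le1$. For $i\le M$, let $Z_i=\mu_i+\varepsilon_i$ with $\mu_i\sim\varphi$ and $\varepsilon_i\sim f_\tau$. For $M<i\le N$, let $Z_i\sim\lambda$. Take all these variables independent. There is an independent random function $G$, with $G\circ\log\in\mathcal G$ and with law depending only on $(M,N)$, for which the following holds. The conditional density $\mathsf p(t\mid\mu)$ of $t=(G^{-1}(Z_i))_{i\le N}$ satisfies, uniformly in $\tau$,*
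$$E\{\partial_{\mu_i}\log\mathsf p(t\mid\mu)\}^2\lesssim(MN)^{1/3}\qquad(i\le M).$$

*Proof.* **The prior.** Put $w=(N/M^2)^{1/3}\le1$ and $a=c_0\sqrt{w/N}$, so that $a=c_0w^2M/N\le c_0w^2$. Fix a smooth function $H$ with $I_{[-1/2,1/2]}\le H\le I_{(-1,1)}$. For integers $|j|\le3/w$, set
$$H_j(t)=H(w^{-1}\arctan t-j).$$
Then $\sum_jH_j^2\ge1$, and at each point at most two indices have $(H_j,H_j',H_j'')\ne0$. Also $|H_j'|\lesssim w^{-1}$ and $|H_j''|\lesssim w^{-2}$. Let
$$G(t)=t+\sum_j\xi_jH_j(t),$$
where the $\xi_j$ are independent with density $\chi(\xi)=a^{-1}\cos^2\{\pi\xi/(2a)\}$ on $[-a,a]$. This density has $J(\chi)=\pi^2/a^2$. For a small absolute constant $c_0$, we have $G\circ\log\in\mathcal G$ and $|G(t)-t|\le1$.

**Reduction to a nonnegative score.** The density is
$$\mathsf p(t\mid\mu)=\int\prod_j\chi(\xi_j)\prod_{i\le M}f_\tau\{G(t_i)-\mu_i\}\prod_{i>M}\lambda\{G(t_i)\}\prod_{i\le N}G'(t_i)\,d\xi .\tag{7}$$
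Let $\bar\alpha_i=E\{\alpha_\tau(\varepsilon_i)\mid t,\mu\}\ge0$. By (5),
$$-\partial_{\mu_i}\log\mathsf p=\bar\alpha_i+E\{v_\tau(\varepsilon_i)\mid t,\mu\}.$$
The second term has second moment at most $L$. It therefore suffices to bound $E\bar\alpha_i^2$.

**Integration by parts.** Put $v_i=v_\tau(\varepsilon_i)$ for $i\le M$ and $v_i=(\lambda'/\lambda)(Z_i)$ for $i>M$. Since $J(\lambda)\le1$, we have $Ev_i^2\le L$ for all $i$. Define
$$\zeta_{ij}=H_j(t_i)v_i+H_j'(t_i)/G'(t_i).$$
As in the proof of the van Trees inequality, the $\xi_j$-derivative of the integrand in (7) integrates to zero. Dividing by $\mathsf p(t\mid\mu)$ gives
$$\sum_{i\le M}H_j(t_i)\bar\alpha_i=-E\Big\{\frac{\chi'}{\chi}(\xi_j)+\sum_{i\le N}\zeta_{ij}\ \Big|\ t,\mu\Big\}.$$
Every term on the left is nonnegative, so the square of the sum dominates the sum of squares. Summing over $j$ and applying Jensen's inequality,
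$$\sum_{i\le M}E\bar\alpha_i^2\le2\sum_j\Big\{\frac{\pi^2}{a^2}+E\Big(\sum_{i\le N}\zeta_{ij}\Big)^2\Big\}.\tag{8}$$

**Moments.** Given $\xi$, the subjects are independent. For $i>M$,
$$E(\zeta_{ij}\mid\xi)=\int\big[H_j\,\lambda(G)\big]'\,dt=0.$$
For $i\le M$, the same calculation shows that $\zeta_{ij}+H_j(t_i)\alpha_\tau(\varepsilon_i)$ has mean zero given $(\xi,\mu_i)$. Consequently
$$|E(\zeta_{ij}\mid\xi)|=f(0)\int H_j(t)\,\varphi_{\sqrt{1+\tau^2}}\{G(t)\}\,G'(t)\,dt\lesssim\int\frac{H_j(t)}{1+t^2}\,dt\le2w .$$
It follows that $E(\sum_i\zeta_{ij})^2\lesssim M^2w^2+\sum_iE\zeta_{ij}^2$. Moreover $\sum_j\zeta_{ij}^2\lesssim v_i^2+w^{-2}$. There are $O(1/w)$ indices $j$, so (8) yields
$$\sum_{i\le M}E\bar\alpha_i^2\lesssim\frac1{wa^2}+M^2w+\frac N{w^2}\asymp M^{4/3}N^{1/3}.$$
The $M$ terms on the left are equal by exchangeability. ∎

#### A.2 Proof of Theorem 1

**Hypotheses.** The standard sparse packing bound provides a $1/2$-separated set $\Omega$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, with $\log|\Omega|\gtrsim d$. We may assume $|\Omega|\ge4$, since $\{\pm e_2,\pm e_3\}$ is available. Draw $\omega$ uniformly from $\Omega$, and for $0<\delta\le1$ put
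$$\beta_\omega=\sqrt{1-\delta^2}\,e_1+\delta\omega .$$
Give the cohorts outside $\mathcal A$ the coefficient vector $-e_1$. We use two experiments.

- (a) All cohorts in $\mathcal A$ have coefficient vector $\beta_\omega$. There are $m=n$ perturbed subjects.
- (b) The target has $\beta_\omega$ and the other cohorts in $\mathcal A$ have $e_1$. Here $m=n_0$, and the parameters lie in $\Theta$ if $\sqrt2\delta\le h$.

If $N\le M^2$, draw $g=G\circ\log$ as in Lemma 1. Otherwise take $g=\log$. For now, replace the error density of the $M$ subjects in $\mathcal S$ by $f_\tau$.

**Information bounds.** Let $U$ collect the first covariates of the subjects in $\mathcal S$, and let $W$ collect their remaining covariates. Let $t$ be the vector of log survival times, and put $V_i=\omega^\top X_i$ for the perturbed subjects. Then $V\sim\mathcal N(0,I_m)$ is independent of $U$. Given $U$, the law of $t$ depends on $(\omega,W)$ only through $V$. Therefore
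$$\mathsf I(\omega;\text{data})=\mathsf I(\omega;t\mid U,W)\le\mathsf I(\omega,W;t\mid U)=\mathsf I(V;t\mid U).$$

Since $t$ is a randomization of $(Z_i)$, de Bruijn's identity and (6) give
$$\mathsf I(V;t\mid U)\le m\{\mathcal H(f_{\sqrt{\tau^2+\delta^2}})-\mathcal H(f_\tau)\}\lesssim m\delta.\tag{9}$$

Now suppose $N\le M^2$. The linear predictors $\mu_i$ of the subjects in $\mathcal S$ are i.i.d. standard normal, as Lemma 1 requires. Apply the logarithmic Sobolev inequality to $V\mapsto\mathsf p(t\mid\mu)$ for fixed $(t,U)$, and integrate over $(t,U)$. This gives
$$\mathsf I(V;t\mid U)\le\frac{\delta^2}2\sum_{i\text{ perturbed}}E\{\partial_{\mu_i}\log\mathsf p\}^2\lesssim m\delta^2(MN)^{1/3}.\tag{10}$$

**Testing.** Let $\delta\le c'\min\{1,\psi(m)\}$ with $c'\le1$. Then (9) or (10) shows that $\mathsf I(\omega;\text{data})\lesssim c'd$, according to which term of $\psi(m)$ is larger. When $N>M^2$, the first term is the larger one, so (9) suffices.

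For small $c'$, Fano's inequality shows that any estimator of $\omega$ errs with probability at least $1/4$. No constant depends on $\tau$, and $f_\tau\to f$ in total variation as $\tau\to0$. The conclusion therefore holds for the original errors.

The vectors $\beta_\omega$ are $\delta/2$-separated, so $\|\hat\beta-\beta^{(0)}\|_2\ge\delta/4$ with probability at least $1/4$. Take $\delta=c'\min\{1,\psi(n)\}$ in (a) and, if $h>0$, $\delta=c'\min\{1,h,\psi(n_0)\}$ in (b). The larger value is at least $c'R/2$, which proves the first assertion.

**Covariates outside $\mathcal S$.** For each $k\notin\mathcal S$, now draw $\beta^{(k)}$ independently and uniformly from the unit sphere. Let $\mathbf X$ be the design matrix of that cohort and $\Sigma=\mathbf X\mathbf X^\top/p$. Given $\mathbf X$, the vector $\mathbf X\beta^{(k)}$ has the law of $\Sigma^{1/2}\sqrt p\,(\theta_1,\dots,\theta_{n_k})^\top$, with $\theta$ uniform on the sphere. We use two total variation bounds.

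- For $n_k\le p-4$, the law of $\sqrt p\,(\theta_1,\dots,\theta_{n_k})$ is within $2(n_k+3)/(p-n_k-3)$ of $\mathcal N(0,I)$ (Diaconis and Freedman, 1987).
- The law $\mathcal N(0,\Sigma)$ is within $\frac32\|\Sigma-I\|_F$ of $\mathcal N(0,I)$ (Devroye, Mehrabian and Reddad, 2018).

Here $E\|\Sigma-I\|_F^2=n_k(n_k+1)/p$. Hence replacing all these linear predictors by standard normals independent of the covariates changes the joint law by $O(N/\sqrt p)$ in total variation. This is at most $1/8$ when $p\ge N^2/c$. After the replacement, the extra covariates are independent noise and the first assertion applies. ∎

For the Remark in Section 2.3, keep $g$ fixed. Each expectation in (10) then equals $J(f_\tau)\le J(f)\le L$, and the same testing argument applies with $\psi(m)=\sqrt{d/m}$.

#### A.3 Proof of Theorem 3

The law of the estimator is unchanged if each cohort is given its own transformation. In experiments (a) and (b), give each perturbed cohort $k$ an independent transformation from Lemma 1, with $M=N=n_k$. The unperturbed cohorts are then independent of $\omega$ and of the perturbed cohorts. The information $\mathsf I(V;t\mid U)$ is additive over cohorts, so (9) and (10) give
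$$\mathsf I(\omega;\text{data})\lesssim\sum_{k\text{ perturbed}}n_k\min(\delta,\delta^2n_k^{2/3})\le\min(m\delta,\ m^{5/3}\delta^2).$$
The testing argument now applies with $\psi_*$ in place of $\psi$. ∎

### B. Upper bound

Within a cohort, write $\beta$ for the coefficient vector, $U=\beta^\top X$ and $S(z)=P\{g(C)\ge z\}$. By (C3), $S\ge1/L$ on $(-\infty,1]$. For a unit vector $b$, put $t=\|b-\beta\|_2$ and $r=b^\top\beta=1-t^2/2$. Then
$$b^\top X=rU+\sqrt{1-r^2}\,V,\qquad|b^\top X-U|\le t(|U|+|V|),\tag{11}$$
where $V$ is standard normal and independent of $(U,\varepsilon,C)$.

#### B.1 The pilot

The following argument is standard for Gaussian single-index models; compare Plan and Vershynin (2013).

**Lemma 2.** *For $x\ge d$, Step 2 has error at most $A_0\sqrt{x/m}$ with probability at least $1-e^{-x}$, where $A_0$ is a constant.*

*Proof.* The component of $X$ orthogonal to $\beta$ is independent of the outcome. Thus $E\bar v=\kappa_0\beta$, where
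$$\kappa_0=E\{(U_1-U_2)I(Z_1>Z_2)S(Z_2)^2\}.$$
The factor $I(Z_1>Z_2)S(Z_2)^2$ is nonincreasing in $U_2$, so the term $-U_2$ makes a nonnegative contribution. Integrating out $U_1$ gives
$$\kappa_0\ge E\{\varphi(Z_2-\varepsilon_1)S(Z_2)^2\}\gtrsim1.$$
Every unit projection of a summand of $\bar v$ is sub-Gaussian with a constant parameter. A net argument therefore bounds $|a^\top(\bar v-\kappa_0\beta)|$ by $O(\sqrt{x/m})$ for all $2s$-sparse unit vectors $a$, with probability at least $1-e^{-x}$. Finally, optimality of $b$ gives
$$\kappa_0\|b-\beta\|_2^2/2\le(\bar v-\kappa_0\beta)^\top(b-\beta).\qquad∎$$

#### B.2 The boundary

Call $\hat g$ *$(A,\sigma)$-accurate* if the set
$$\{z\in[0,1]:|\hat g(g^{-1}(z))-z|\le A\sigma\}$$
has Lebesgue measure at least $1/A$. Accuracy on such a set will be enough, which is why no logarithmic factor is lost.

**Lemma 3.** *There are constants $A$ and $\sigma_0\le1/2$ with the following property. Suppose that*
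$$m\le m_1,\qquad (mm_1)^{-1/3}+m^{-(q+1)/(q+2)}\le\sigma\le\sigma_0,$$
*and that the $m$ subjects of Step 3 are independent of $(\hat\Lambda,b)$. Then the probability that $\|b-\beta\|_2\le\sigma$ while $\hat g$ is not $(A,\sigma)$-accurate is at most $Ae^{-m\sigma/A}$.*

The vector $b$ may depend on the clock.

*Proof.* The hypotheses give $m\sigma\ge1$, and hence
$$\tfrac12\le mw\sigma\le1,\qquad w^{q+1}\le\sigma,\qquad\sqrt{w/m_1}\le\min(\sigma,\ w\sqrt{2\sigma}).\tag{12}$$

Let $\Lambda$ be the cumulative hazard of $Z$. On $[0,1]$, the density $\lambda$ is bounded below and has bounded derivatives of each fixed order. The survival function there is at least $1-\Phi(1)>1/7$. So $\Lambda'\asymp1$ on $[0,1]$, and $\Lambda^{-1}$ has $q+1$ bounded derivatives on $\Lambda([0,1])$. Choose $c_1=c_1(L)$ with $\Lambda'\ge4c_1$ on $[0,1]$.

**The clock.** Append an infinite sequence of fictitious uncensored subjects to the clock sample. Exactly $\nu$ subjects are then watched at all times, and the watched set is predictable. On the $z$-scale, the count of watched events has the continuous deterministic compensator $\nu\Lambda$. A simple counting process with such a compensator is Poisson (Watanabe, 1964).

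Each real subject is at risk at $z=1$ with probability at least $1/(7L)$. Except with probability $e^{-cm_1}$, no fictitious subject is therefore watched up to $z=1$. Off this event, $\nu\tilde\Lambda$ agrees with the Poisson process on $(-\infty,1]$, where $\tilde\Lambda=\hat\Lambda\circ g^{-1}$.

Cut $[0,1]$ into $1/w$ intervals $I_j$ of length $w$. Let $a_j$ be the value of $\tilde\Lambda-\Lambda$ at the left end of $I_j$. Call $I_j$ *regular* if
$$\sup_{z\in I_j}|\tilde\Lambda(z)-\Lambda(z)-a_j|\le A_1\sqrt{w/m_1}.$$
For the Poisson process these events are independent. By Kolmogorov's inequality, each has probability at least $3/4$ when $A_1$ is a large constant. At least half of the intervals are thus regular, except with probability $e^{-1/(8w)}$.

Consider a regular $I_j$. By (12), its clock error is an arbitrarily small multiple of $w$ once $\sigma_0$ is small. Then $\tilde\Lambda$ rises by at least $3c_1w$ across $I_j$. By monotonicity, some cell has its whole preimage in the interior of $I_j$. Cut that cell into $D$ equal subcells, where $D=D(q)$ is fixed below. Since $\Lambda$ is Lipschitz, each subcell has a preimage of length $\gtrsim w$ for small $\sigma_0$.

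Take the degree-$q$ Taylor polynomial of $\Lambda^{-1}$ at a point of $\Lambda(I_j)$, and shift its argument by $a_j$. By (12), the resulting polynomial $P^*$ satisfies
$$|P^*\{\tilde\Lambda(z)\}-z|\lesssim w^{q+1}+\sqrt{w/m_1}\lesssim\sigma\qquad(z\in I_j).\tag{13}$$

**Subjects near the boundary.** Condition on the clock and on $b$, with $\|b-\beta\|_2\le\sigma$, and put $Q=b^\top X$. The truncation in Step 3 matters with probability at most $e^{-cm}$, so we may treat the kept subjects as a Poisson sample. Call a regular $I_j$ *good* if both of the following hold:

1. Every subject with $Z\in I_j$ has $Q\le Z+A_2\sigma$.
2. Each of the $D$ subcells contains an uncensored subject with $Q\ge Z-A_2\sigma$.

For $Z\in[0,1]$ we have $|U|\le1+\varepsilon$. By (11) and $\sigma\le1/2$, a violation of condition 1 forces $\varepsilon<2\sigma(1+|V|-A_2)$. Given $(\varepsilon,V)$, the probability that $Z\in I_j$ is at most $w$. Since $f\le L$ and $mw\sigma\le1$, the expected number of violations is at most $L\,E(1+|V|-A_2)_+$.

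For condition 2, suppose $A_2\sigma\le\ell_0$. Any subject with $Z\in[0,1]$, $|V|\le1$ and $\varepsilon\le(A_2-2)\sigma$ has $|U|\le1$, and so $Q\ge Z-A_2\sigma$. By (4), (C3) and (12), the number of such uncensored subjects in a given subcell is Poisson with mean $\gtrsim A_2-2$.

Choose $A_2$ large and then decrease $\sigma_0$. Each regular interval is now good with probability at least $3/4$, independently of the others. At least $1/(4w)$ intervals are therefore good, except with probability $e^{-c/w}$.

**The polynomial fit.** Work on the selected cell of a good interval. By (13), there is $\eta\lesssim\sigma$ such that $P^*+\eta$ is feasible, and each subcell contains a constraint point lying on or above $P^*-\eta$.

Let $P$ be feasible with integral at most that of $P^*+\eta$, and put $F=P-P^*+\eta$. The average of $F$ over the cell is at most $2\eta$, and $F$ is nonnegative somewhere in every subcell. Markov's inequality for polynomials bounds $|F'|$ by $2q^2\|F\|_\infty/(c_1w)$. Hence $F\ge-2q^2\|F\|_\infty/D$ on the cell. By equivalence of norms on polynomials of degree at most $q$,
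$$\|F\|_\infty\le C_q\operatorname{avg}|F|\le C_q\big(2\eta+4q^2\|F\|_\infty/D\big).$$
Taking $D\ge8q^2C_q$ gives $\|F\|_\infty\le4C_q\eta$. So a minimizer exists by compactness, and every minimizer is within $O(\sigma)$ of $P^*$.

By (13), $|\hat g(g^{-1}(z))-z|\lesssim\sigma$ on the preimage of this cell. These preimages are disjoint and have total length $\gtrsim1$. All the exceptional probabilities are at most $e^{-cm\sigma}$. ∎

#### B.3 The coefficients

**Lemma 4.** *Let $A$ be as in Lemma 3. There are constants $t_0\le\sigma_0$ and $A_3$ with the following property. Fix an $(A,\sigma)$-accurate $\hat g$ and a vector $b_0$ with $\|b_0-\beta\|_2\le t_0$. If $x\ge d$ and $x/m\le\sigma\le t_0$, then Step 4 has error at most $A_3\sqrt{\sigma x/m}$ with probability at least $1-e^{-x}$.*

*Proof.* Every candidate has $t=\|b-\beta\|_2\le3t_0$. We first show that
$$E(\ell_b-\ell_\beta)\asymp\frac{t^2}{\sigma+t},\qquad E(\ell_b-\ell_\beta)^2\lesssim\frac{t^2}{\sigma+t}.\tag{14}$$

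**The mean.** Put $\gamma=\hat g\circ g^{-1}$ and $\sigma_r^2=\sigma^2+1-r^2$. Integrating out $V$ in (11) gives
$$E\ell_b=\mathcal L(r):=\int S(z)\int_{-\infty}^zf(z-u)\,\varphi(u)\,\Phi\Big(\frac{ru-\gamma(z)}{\sigma_r}\Big)\,du\,dz .$$
Let $k_z(u)=\varphi(u)\varphi_{\sigma_r}\{ru-\gamma(z)\}$. Direct differentiation shows that
$$\varphi(u)\,\partial_r\Phi\Big(\frac{ru-\gamma(z)}{\sigma_r}\Big)=-k_z'(u).$$
Integration by parts in $u$ then yields
$$-\mathcal L'(r)=f(0)\int S(z)k_z(z)\,dz+\int S(z)\int_{-\infty}^zf'(z-u)k_z(u)\,du\,dz .\tag{15}$$

By (C2), $|f'(z-u)|\varphi(u)\lesssim(1+|z|)^{-4}$. Also $\int\varphi_{\sigma_r}\{ru-\gamma(z)\}\,du=1/r\le2$. The second term of (15) is therefore $O(1)$, whatever $\gamma$ is.

The first term is $O(1/\sigma_r)$ and has a nonnegative integrand. On the set where $\hat g$ is accurate,
$$|rz-\gamma(z)|\le1-r+A\sigma\le(1+A)\sigma_r .$$
So the first term is also $\gtrsim1/\sigma_r$. For small $t_0$ it dominates, and $-\mathcal L'(r)\asymp(\sigma^2+1-r)^{-1/2}$. Integrating from $1-t^2/2$ to $1$ proves the first part of (14).

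**The second moment.** Let $F_z(y)=\Phi[\{y-\gamma(z)\}/\sigma]$ and $\zeta=b^\top X-U$. Since $0\le F_z\le1$, for both $l=1$ and $l=2$ we have
$$(\ell_b-\ell_\beta)^2\le|\zeta|^l\int_0^1F_Z'(U+y\zeta)^l\,dy .$$
The joint density of $(U,Z,V)$ is $\varphi(u)f(z-u)\varphi(v)$. By (11) and (C2),
$$|\zeta|^l\varphi(u)f(z-u)\lesssim t^l(1+v^2)(1+|z|)^{-4}.$$
For fixed $(z,v,y)$, the map $u\mapsto u+y\zeta$ is affine with slope at least $1/2$. Moreover $\int(F_z')^l\le\sigma^{1-l}$. Integrating first over $u$ gives $E(\ell_b-\ell_\beta)^2\lesssim\min(t,t^2/\sigma)$, which completes (14).

**The minimizer.** Note that $\rho\le\sigma$. Some candidate $b^*$ lies within $\rho$ of $\beta$. By (14) and Bernstein's inequality, the sample mean of $\ell_{b^*}-\ell_\beta$ is $O(x/m)$, except with probability $e^{-x-1}$.

For an integer $j\ge1$, consider the candidates with $j\rho\le t<(j+1)\rho$. A volume argument bounds their number by $\binom ps(2j+3)^s\le\{e(2j+3)\}^x$. Each has
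$$\frac{t^2}{\sigma+t}\ge\frac{j\rho^2}{2\sigma}=\frac{jx}{2m}.$$
By (14) and Bernstein's inequality, its sample mean of $\ell_b-\ell_\beta$ is $\gtrsim jx/m$, except with probability $e^{-cjx}$.

For a large constant $A_3$, the union bound over all $j\ge A_3$ is at most $e^{-x-1}$. Outside the exceptional events, all these candidates have larger loss than $b^*$. ∎

#### B.4 Proof of Theorem 2

Choose $B\ge\max(1,\,144A_3^2,\,12A_0^2/t_0)$ so large that $Ae^{-Bx/A}\le e^{-x}$ for all $x\ge1$.

**The recursion.** We claim that for all $m\le m_1$ and $x\ge d$, Refine has error at most $Bu(m,x)$ with probability at least $1-e^{-x}$. We use induction on $m$ and write $u=u(m,x)$.

If $12Bu>t_0$, Lemma 2 gives error at most $A_0\sqrt u\le Bu$.

Otherwise $m\ge12$, so $m'\ge m/4$ and $u(m',x+2)\le12u$. Thus $\sigma=Bu(m',x+2)\le t_0$. Apply the induction hypothesis, Lemma 3 and Lemma 4 in turn. Each fails with probability at most $e^{-x-2}$; for Lemma 3 this uses $m'\sigma\ge B(x+2)$. The resulting error is at most
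$$A_3\sqrt{\sigma(x+2)/m'}\le12A_3\sqrt B\,u\le Bu .$$
This proves the claim.

**Algorithm 1.** Suppose $n_k\ge5$. Since $|\mathcal S|\le L$, we have $m_*\asymp M$ and $m_1=m_*+N-M\asymp N$. The condition $N\le M^{2-\kappa}$ and the choice of $q$ give $M^{-(q+1)/(q+2)}\le(MN)^{-1/3}$. Hence the tolerance in line 4 satisfies
$$\sigma\asymp d/n_k+(MN)^{-1/3}.$$
If $n_k<5$ or $\sigma>t_0$, then $n_k\lesssim d$. In that case $\psi(n_k)\gtrsim1$ and there is nothing to prove.

Otherwise, the claim gives $\|b-\beta^{(k^*)}\|_2\le\sigma$, and Lemma 3 shows that $\hat g$ is $(A,\sigma)$-accurate. Accuracy is a property of $\hat g$ and $g$ alone, so it holds equally for cohort $k$. Lemma 2 gives $\|b_0-\beta^{(k)}\|_2\le A_0\sqrt{\sigma/B}\le t_0$. Lemma 4 then yields
$$\|\hat\beta^{(k)}-\beta^{(k)}\|_2\lesssim\sqrt{\sigma d/n_k}\asymp\psi(n_k).$$
The total failure probability is at most $4e^{-2d-2}\le p^{-2}$.

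Finally, the largest cohort in $\mathcal A$ has at least $n/L$ subjects. Its estimate is thus within $h+O\{\psi(n)\}$ of $\beta^{(0)}$. The stated choice between this estimate and $\hat\beta^{(0)}$, together with the trivial bound $2$, gives error $O(R)$. ∎

## References

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.

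Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Li, Z., Shen, Y. and Ning, J. (2023). Accommodating time-varying heterogeneity in risk estimation under the Cox model: a transfer learning approach. *J. Amer. Statist. Assoc.* 118.

Neumeyer, N., Selk, L. and Tillier, C. (2020). Semi-parametric transformation boundary regression models. *Ann. Inst. Statist. Math.* 72.

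Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59.

Qiao, N., Jiang, H. and Lin, C. (2025). Rank-based transfer learning for high-dimensional survival data with application to sepsis data. arXiv:2504.11270.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.

Smith, R. L. (1994). Nonregular regression. *Biometrika* 81.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

Tan, X. L. (2016). Optimal estimation of slope vector in high-dimensional linear transformation model. arXiv:1604.07087.

Tian, Y. (2026). Multi-source transfer learning of sparse single-index models. arXiv:2606.29658.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

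Watanabe, S. (1964). On discontinuous additive functionals and Lévy measures of a Markov process. *Japan. J. Math.* 34.
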